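\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sublinear Template Matching in Arbitrary Signals under White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known sublinear methods for locating a noisy template of size $K$ in a signal of size $N$ either restrict the signal, for example to a random code, or have an exponent that tends to one as the noise grows. We remove both limitations. The signal and the template are arbitrary bounded sequences or images. We assume only that their difference at the true position, after a change of gain and offset, is spectrally flat, as it is under independent noise. A randomized algorithm then finds a position whose cross-correlation, mean squared difference, or regularized normalized cross-correlation is at most $\varepsilon$ worse than that of the true position. For every fixed $\eta>0$, it uses
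\[
\bigl(N^{3/5}+(N^2/K)^{3/7}+N/K^{11/16}\bigr)K^{\eta}
\]
arithmetic operations, times a polynomial in $\log N$, $1/\varepsilon$, and the noise level. These exponents use the recent bound $9/4$ on the exponent of matrix multiplication. With schoolbook multiplication, the bracket becomes $N^{2/3}+N/\sqrt K$. The key step splits any template into a part that behaves like a good spreading code and a part that can be matched after inexpensive denoising.
\end{abstract}

\noindent\textbf{Index Terms}--- Circulant matrix, Cross-correlation, Sidelobe cancellation, Sublinear algorithm, Template matching

\section{Introduction}\label{sec:intro}
Synchronization, motion estimation, and object detection all require finding where a template $\bm t$ with $K$ entries appears in a signal $\bm x$ with $N$ entries. If $\bm x^k$ denotes the window of $\bm x$ at position $k$, the problem is
\begin{equation}\label{eq:TM}
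\arg\max_k\ Sim(\bm x^k,\bm t),
\end{equation}
where $Sim$ is usually cross-correlation (CC), normalized cross-correlation (NCC), or the negative sum of squared differences (SSD). The fast Fourier transform (FFT) solves Eq.~(\ref{eq:TM}) in $O(N\log N)$ operations \cite{Lewis}.

Reading about $\sqrt N+N/K$ entries suffices to estimate all scores to constant accuracy. The difficulty is to find a good position without visiting every position. There are three main approaches.
\begin{itemize}
\item \emph{Folding a random signal.} Hassanieh \emph{et al.} \cite{GPS} and Hsieh, Lu, and Pei \cite{HLP} add up distant entries before correlating, so that one output tests many positions. For random binary signals with $K^2/\log K\ge CN$, the method of \cite{HLP} needs a linear pass of additions and FFTs of length $O(K)$. Andoni \emph{et al.} \cite{AHIK} combine folding with a closest-pair search. For random signals, they obtain $O(N^{0.641})$ time when $K=N$ and $O(N/K^{0.359})$ time in general. The method of \cite{JVNC} searches a precomputed sketch of a random signal. All of these need the correlations at wrong positions to be small, which fails for smooth or repetitive signals.
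\item \emph{Hashing and near-neighbor search.} These methods \cite{OATM,CGKKP,JK} accept arbitrary signals, but need a large ratio between the distances of bad and good positions. At ratio $1+\varepsilon$, the bound of \cite{CGKKP} saves a factor of only $K^{\varepsilon^{1/3+o(1)}}$. Strong noise drives the ratio to one, and the saving disappears.
\item \emph{Coarse search.} A sparse grid of positions suffices when the template is smooth \cite{Fast}. It does not suffice for textures or codes.
\end{itemize}

In this paper, we give an algorithm whose exponent depends on neither the signal nor the noise level. Entries lie in $[-1,1]$, scores are approximated within an additive error $\varepsilon$, and the residual at the true position must be white in the sense of Section~\ref{sec:notations}. Let $\omega\in[2,3]$ be any number such that $n\times n$ complex matrices can be multiplied in $n^{\omega+o(1)}$ operations. The cost is
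\begin{equation}\label{eq:T}
T(N,K)=N^{\frac{2\omega}{2\omega+3}}+\bigl(N^2/K\bigr)^{\frac{\omega}{\omega+3}}+N/K^{\frac{5-\omega}{4}},
\end{equation}
times $K^\eta$ for any fixed $\eta>0$, times a polynomial in $\log N$, $1/\varepsilon$, and the noise level. One may take $\omega=3$, or $\omega=9/4$ by \cite{OpenAI,Li}. No preprocessing is assumed. There are three differences from earlier work.
(1) To our knowledge, this is the first sublinear exponent for arbitrary signals that is the same at every constant noise level.
(2) For $K=N^a$ with any $0<a<1$, the bound with $\omega=9/4$ is polynomially better than that of \cite{AHIK} even for random signals. This remains so if \cite{AHIK} is given the closest-pair algorithm of \cite{KKK} and the same $\omega$.
(3) It covers SSD and a regularized NCC. Measures other than CC were left as future work in \cite{HLP}.

\section{Notations}\label{sec:notations}
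Let $[n]=\{0,\dots,n-1\}$ and $\chi(z)=\exp(2\pi\sqrt{-1}\,z)$. The signal is indexed by $[N_1]\times[N_2]$ and the template by $[K_1]\times[K_2]$, where $K_j\le N_j$, $N=N_1N_2\ge2$, and $K=K_1K_2$. Sequences are the case $N_2=K_2=1$, and a cyclic search is obtained by writing the sequence twice. A \emph{position} is an element $k$ of $[N_1-K_1+1]\times[N_2-K_2+1]$. We put
\[
\bm x^k(i)=\bm x(k+i),\qquad c(k)=\frac1K\sum_i\bm t(i)\bm x^k(i).
\]
For $\Lambda\ge1$, an array $\bm e$ is \emph{$\Lambda$-white} if
\[
\Bigl|\sum_{i\in I}\bm e(i)\chi(\theta\cdot i)\Bigr|\le\Lambda\sqrt{|I|}
\]
for every axis-parallel rectangle $I$ and every $\theta\in\mathbb R^2$. A position $m$ is a \emph{$\Lambda$-occurrence} if $\bm x^m-\alpha\bm t-\beta\bm 1$ is $\Lambda$-white for some $\alpha,\beta\in[-\Lambda,\Lambda]$, where $\bm1$ is the all-one array. The algorithm knows $\Lambda$ but not $\alpha$ or $\beta$. Arithmetic, comparison, rounding, drawing a random number, and reading an entry have unit cost.

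For vectors indexed by $\Z_p$, inner products and norms are averages: $\ip{\bm f}{\bm y}=\frac1p\sum_r\bm f(r)^*\bm y(r)$ and $\|\bm f\|_z^z=\frac1p\sum_r|\bm f(r)|^z$, with $\|\bm f\|=\|\bm f\|_2$. The Fourier coefficients $\hat{\bm f}(\nu)=\frac1p\sum_r\bm f(r)\chi(-\nu r/p)$ satisfy $\sum_\nu|\hat{\bm f}(\nu)|^2=\|\bm f\|^2$. The cyclic shift is $(S^s\bm f)(r)=\bm f(r+s)$. A circulant matrix has the form $F=\sum_s\phi(s)S^s$, and the numbers $\phi(s)$ are its \emph{taps}. Circulant matrices commute and are diagonal in the Fourier basis. The squared moduli of the eigenvalues of $F$ sum to $p\sum_s|\phi(s)|^2$.

\section{Proposed Method}\label{sec:method}
Folding fails when the autocorrelation of the template has many large sidelobes. However, the same sidelobes provide a denoising filter. A signed average of the corresponding shifts retains part of the template and removes almost all white noise. We repeatedly subtract what such filters retain, until the remainder has few large sidelobes. The remainder can be matched by folding. The subtracted part can be matched by hashing, since it is seen almost without noise.

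Algorithm~\ref{alg} carries this out in four operations.
\begin{enumerate}
\item Subsampling: Replace the problem by cyclic problems that share one short template (Step 3).
\item Sidelobe cancellation: Split this template into a remainder $\bm u$ and a filtered part (Step 4).
\item Peak finding: List all positions that correlate noticeably with $\bm u$ (Step 5).
\item Matching the filtered part: Search the other positions by hashing (Step 6).
\end{enumerate}

\begin{algorithm}[ht]
\caption{Template Matching in an Arbitrary Signal}\label{alg}
\begin{tabular}{l}
\textbf{Input:} $\bm x$, $\bm t$, $\Lambda\ge1$, $\varepsilon\in(0,1)$;\quad\textbf{Output:} a list $\mathcal L$ of positions;\\
\hline
01. Set the parameters as in Section~\ref{ssec:par}; if Eq.~(\ref{eq:large}) fails, return all positions;\\
02. \textbf{repeat} $\lceil\log_2N\rceil$ times independently\\
03. \quad Sample patches, which define a short template $\bar{\bm t}$ and blocks $\bm y_b$;\\
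04. \quad Compute $\bar{\bm t}=\bm u+\sum_iF_i^\top\bm z_i$;\\
05. \quad Compute a list $\mathcal L_1$ by folding $\bm u$ and the blocks;\\
06. \quad Compute a list $\mathcal L_2$ by hashing samples of $F_i\bm y_b$;\\
07. \quad Add the positions in $\mathcal L_1\cup\mathcal L_2$ to $\mathcal L$;\\
08. \textbf{return} $\mathcal L$.
\end{tabular}
\end{algorithm}

\subsection{Parameters}\label{ssec:par}
Fix a large even constant $h$, and let $q=h^3$ and $Y=2\Lambda\log_2N/\varepsilon$. The cost is governed by four real numbers:
\[
K_0=\min\{K,N^{\frac{2\omega}{2\omega+3}}\},\quad Q=\min\{N/K_0,K_0^{\frac{\omega+1}4}\},\quad W=(K_0Q^2)^{\frac1{\omega+3}},\quad G=W^\omega/Q.
\]
Roughly, $K_0$ is the length of the short template, $Q$ is the number of blocks processed together, $W$ is the size of a matrix product, and $G$ is the folding factor. Since $\omega\ge2$, we have $K_0^{3/(2\omega)}\le Q\le K_0^{(\omega+1)/4}$. Substituting $K_0=W^{\omega+3}/Q^2$ gives
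\begin{equation}\label{eq:sizes}
W^{\frac32}\le Q\le W^{\frac{\omega+1}2},\quad W^2\le K_0\le W^\omega,\quad W\le\frac{K_0}G=\frac{W^3}Q\le Q,\quad1\le G\le\sqrt{K_0}.
\end{equation}
If $Q=N/K_0$, then $NG/K_0=(N^2/K_0)^{\omega/(\omega+3)}$ is the first or second term of Eq.~(\ref{eq:T}). Otherwise, $K_0=K$ and $G=K^{(\omega-1)/4}$, and $NG/K_0$ is the third term. Thus,
\begin{equation}\label{eq:budget}
K_0\le W^\omega=QG\le NG/K_0\le T(N,K).
\end{equation}

We write $A\lesssim A'$ if $A\le Y^{C_h}K_0^{C/h}A'$, where $C$ is an absolute constant and $C_h$ may depend on $h$. In particular, $\lesssim$ hides all constants that depend on $h$.

The patch sides are $\kappa_1=\min\{\lceil\varepsilon K_1/32\rceil,\lfloor K_0\rfloor\}$ and $\kappa_2=\min\{\lceil\varepsilon K_2/32\rceil,\lfloor K_0/\kappa_1\rfloor\}$. Their product $\kappa$ lies between $(\varepsilon/32)^2K_0$ and $K_0$. Let $n_0=\lceil128\varepsilon^{-2}\ln(200N)\rceil$, and let $p$ be a prime in $[n_0\kappa,2n_0\kappa]$. Then $K_0\lesssim p\lesssim K_0$. For folding, we use
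\[
\delta=\frac\varepsilon{20},\quad\ell=\lceil2G^{1/q}\rceil,\quad g=\ell^q,\quad B=\frac{C_1\ell^2}\delta,\quad d=\lceil\max\{W^{1/h},B^4\}\rceil,\quad L=gd^2,
\]
where $C_1$ is a sufficiently large constant depending on $h$. For hashing, we use
\[
\lambda=\Bigl(\frac\delta{8\Lambda d^2}\Bigr)^2,\quad n=\lceil\lambda^{-2}\ln(100d^2p)\rceil,\quad\gamma=\frac\lambda{500d^2n},\quad M=\Bigl\lceil\frac{n_0\Lambda^2}{\gamma^2}\Bigr\rceil.
\]
These definitions give
\begin{equation}\label{eq:small}
G\le g\le L\lesssim G,\qquad W\le d^h\lesssim W,\qquad \ell^{h^2},\ B^h,\ d,\ n,\ 1/\gamma,\ M\ \lesssim1.
\end{equation}
From now on, we assume that
\begin{equation}\label{eq:large}
2^qLM\le p.
\end{equation}
Otherwise, $K_0\lesssim G\le\sqrt{K_0}$ and hence $K_0\lesssim1$. In that case, Step 1 costs $N\lesssim T(N,K)$.

\subsection{Subsampling}\label{ssec:sub}
Draw corners $o_i$, $i\in[n_0]$, independently and uniformly from $[K_1-\kappa_1+1]\times[K_2-\kappa_2+1]$. For an array $\bm z$ of the same shape as $\bm t$, let $\bar{\bm z}$ list the corresponding patches row by row:
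\[
\bar{\bm z}(i\kappa+a_1\kappa_2+a_2)=\bm z(o_i+a),\qquad i\in[n_0],\ a\in[\kappa_1]\times[\kappa_2].
\]
We pad $\bar{\bm z}$ with zeros to length $p$.

Let $\Delta_j=\min\{\lceil\gamma^2\kappa_j/16\rceil,N_j-K_j+1\}$. Cover the positions by tiles $k_b+[\Delta_1]\times[\Delta_2]$, $b\in[J]$. The last tiles along each axis may overlap their neighbors, so that every tile consists of positions. At most $17N_j/(\gamma^2\kappa_j)$ tiles are needed along axis $j$, so $J\lesssim N/K_0$. The $b$-th \emph{block} is $\bm y_b=\overline{\bm x^{k_b}}$. Its entries are read only when needed. We name the position $k_b+(s_1,s_2)$ by the pair $(b,s)$, where $s=s_1\kappa_2+s_2$, and let $\mathcal D\subset\Z_p$ be the set of these shifts $s$.

\begin{theorem}\label{thm:sub}
\emph{(a)} With probability at least $0.99$, every position $k$ satisfies $\bigl|\frac p{n_0\kappa}\ip{\bar{\bm t}}{\overline{\bm x^k}}-c(k)\bigr|\le\varepsilon/4$.

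\emph{(b)} If $k$ is named by $(b,s)$, then $\|S^s\bm y_b-\overline{\bm x^k}\|\le\gamma$.

\emph{(c)} If $\bm e$ is $\Lambda$-white, then every Fourier coefficient of $\bar{\bm e}$ has squared modulus at most $n_0\Lambda^2/p$.
\end{theorem}
\begin{proof}
(a) The estimate is the mean of $n_0$ independent patch averages in $[-1,1]$. For fixed $a$, the point $o_i+a$ is uniform on a set that omits at most an $\varepsilon/16$ fraction of the template. Hence, the bias is at most $\varepsilon/8$. By Hoeffding's inequality, a further deviation of $\varepsilon/8$ has probability at most $2\exp(-n_0\varepsilon^2/128)\le1/(100N)$.

(b) We have $s_1/\kappa_1+s_2/\kappa_2\le\gamma^2/8$. The two vectors agree except at patch entries that are shifted out of their patch and at padding entries that wrap around. There are at most $n_0\kappa\gamma^2/8$ of the former and $s\le\kappa\gamma^2/8$ of the latter. Together they form at most a $\gamma^2/4$ fraction of $\Z_p$, and each difference is at most $2$.

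(c) On each patch, a character of $\Z_p$ has a phase that is linear in $a$. Thus, each coefficient has modulus at most $n_0\Lambda\sqrt\kappa/p$, and $n_0\kappa\le p$.
\end{proof}

\subsection{Sidelobe cancellation}\label{ssec:cancel}
The next theorem takes the place of the assumption that the signal is random. It uses an energy argument of the kind behind weak regularity \cite{FK}. Reductions to pseudorandom instances also appear, in other forms, in near-neighbor search \cite{AR,AJZ}.

\begin{theorem}\label{thm:split}
In $O(d^2p\log p)$ operations, one can compute real vectors $\bm u,\bm z_0,\dots,\bm z_R$ of norm at most $1$ and real circulant matrices $F_0,\dots,F_R$, with $R<d^2$, such that
\begin{equation}\label{eq:split}
\bar{\bm t}=\bm u+\sum_{i=0}^RF_i^\top\bm z_i
\end{equation}
and the following hold.

\emph{(a)} $|\hat{\bm u}(\nu)|^2\le1/L$ for all $\nu$, and fewer than $M$ shifts $s$ satisfy $|\ip{\bm u}{S^s\bm u}|>1/d$.

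\emph{(b)} $F_0$ is an orthogonal projection of rank at most $L$. Every other $F_i$ has exactly $M$ nonzero taps, each equal to $\pm1/M$. In particular, all $F_i$ have operator norm at most $1$.

\emph{(c)} If $\bm e$ is $\Lambda$-white, then $\|F_i\bar{\bm e}\|\le\gamma$ for all $i$.
\end{theorem}
\begin{proof}
Let $F_0$ project onto the frequencies at which the coefficient of $\bar{\bm t}$ has squared modulus above $1/L$. There are at most $L$ of them. They form a symmetric set, so $F_0$ is real. Start with $\bm z_0=\bar{\bm t}$ and $\bm u=\bar{\bm t}-F_0\bar{\bm t}$.

Suppose that a set $\mathcal S$ of $M$ shifts satisfies $|\ip{\bm u}{S^s\bm u}|>1/d$. This can be tested by FFT. Append
\[
F=\frac1M\sum_{s\in\mathcal S}\mathrm{sign}\bigl(\ip{\bm u}{S^s\bm u}\bigr)S^s,\qquad\bm z=F\bm u
\]
to the decomposition, and replace $\bm u$ by $\bm u'=\bm u-F^\top F\bm u$. This preserves Eq.~(\ref{eq:split}). The eigenvalues of $F^\top F$ lie in $[0,1]$. Therefore, no Fourier coefficient grows in modulus, and $\|\bm u'\|^2\le\|\bm u\|^2-\|F\bm u\|^2$. Since $\|F\bm u\|\ge\ip{\bm u}{F\bm u}>1/d$, the process stops after fewer than $d^2$ rounds. This proves (a) and (b).

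The squared taps of each $F_i$ sum to at most $1/M$. For $F_0$, this follows from $L/p\le1/M$. Thus, the squared moduli of the eigenvalues sum to at most $p/M$, and Theorem~\ref{thm:sub}(c) gives $\|F_i\bar{\bm e}\|^2\le n_0\Lambda^2/M\le\gamma^2$.
\end{proof}

\subsection{Peak finding}\label{ssec:peak}
A pair $(b,s)$ with $s\in\mathcal D$ is a \emph{peak} if $|\ip{\bm u}{S^s\bm y_b}|\ge\delta$. As in \cite{HLP}, we search for peaks through a few rows of a circulant matrix. The taps in \cite{HLP} lie on a fixed arithmetic progression. Here the signal supplies no randomness, so we place the taps on a random progression of dimension $q$ and modulate them.

For $\sigma\in\Z_p^q$ and $\theta\in\Theta=(\frac1{2\ell}\Z/\Z)^q$, define
\[
\Phi_\theta=g^{-1/2}\sum_{a\in[\ell]^q}\chi(\theta\cdot a)S^{a\cdot\sigma}.
\]
Let $\mathcal B=\{1-\ell,\dots,\ell-1\}^q$ and $w(a)=\prod_j(1-|a_j|/\ell)$. Then $|\mathcal B|\le2^qg$, and expanding both factors gives
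\begin{equation}\label{eq:fold}
\ip{\Phi_\theta\bm f}{S^s\Phi_\theta\bm y}=\sum_{a\in\mathcal B}w(a)\chi(\theta\cdot a)\ip{\bm f}{S^{s+a\cdot\sigma}\bm y}.
\end{equation}
The functions $\theta\mapsto\chi(\theta\cdot a)$, $a\in\mathcal B$, are orthonormal on $\Theta$. In particular, $\E_\theta\|\Phi_\theta\bm f\|^2=\|\bm f\|^2$ for every $\sigma$.

\begin{lemma}\label{lem:gap}
Let $\sigma\in\Z_p^q$, $\theta\in\Theta$, and $s\in\Z_p$ be independent and uniform.

\emph{(a)} Let $\psi:\Z_p\to[0,\psi_{\max}]$ and $\mu=2^qg\|\psi\|_1$. For every integer $1\le z\le h$,
\[
\E\Bigl(\sum_{a\in\mathcal B}\psi(s+a\cdot\sigma)\Bigr)^z\le\mu\bigl(\mu+(2\ell)^h\psi_{\max}\bigr)^{z-1}.
\]

\emph{(b)} For every $\bm y:\Z_p\to[-1,1]$, we have $\E\bigl[\|\Phi_\theta\bm y\|_4^4-\|\Phi_\theta\bm y\|^4\bigr]\le\ell$.
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:large}), $2\ell\le p$, so $\mathcal B$ embeds in $\Z_p^q$. A point in an affine subspace of dimension $j$ is determined by $j$ suitably chosen coordinates. Hence, such a subspace contains at most $(2\ell)^j$ points of $\mathcal B$ and at most $\ell^j$ points of $[\ell]^q$.

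(a) The case $z=1$ is immediate. Expand the $z$-th power, fix the first $z-1$ points, and sum over the last point $a$. If $a$ is outside the affine span of the others, then $s+a\cdot\sigma$ is uniform and independent of the earlier arguments. Together, these points multiply the expectation by at most $\mu$. There are at most $(2\ell)^h$ other points, and each multiplies it by at most $\psi_{\max}$. The claim follows by induction.

(b) Put $f_v(r)=\bm y(r)\bm y(r+v\cdot\sigma)$. Averaging over $\theta$ shows that the quantity in question equals
\[
g^{-2}\sum_{a,a',v}\E_\sigma\Bigl[\E_r\bigl[f_v(r)f_v(r+(a'-a)\cdot\sigma)\bigr]-\bigl(\E_rf_v(r)\bigr)^2\Bigr],
\]
where $a,a+v,a',a'+v\in[\ell]^q$. If $a'-a$ is not a multiple of $v$ over $\Z_p$, then $(a'-a)\cdot\sigma$ is uniform and independent of $v\cdot\sigma$, and the term vanishes. At most $g^2\ell$ terms remain, and each is at most $1$.
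\end{proof}

We process the blocks in batches of at most $\lceil Q\rceil$. Let $P=\lceil2^qp/g\rceil$. By Eq.~(\ref{eq:sizes}),
\begin{equation}\label{eq:P}
g/p\lesssim1/W,\qquad PQ\lesssim W^3,\qquad P\lesssim Q\le W^2.
\end{equation}
A \emph{trial} on a batch draws the following objects independently and uniformly: $\sigma$, frequencies $\theta_1,\dots,\theta_h$, lists $\mathcal R_1,\dots,\mathcal R_h\in\Z_p^d$, an offset $\zeta_b\in\Z_p$ for each block, and an offset $\xi_j\in\Z_p$ for each $j\in[P]$. Let $\bm U_i=\Phi_{\theta_i}\bm u$. Let $\bm X_{b,i}$ be $\Phi_{\theta_i}\bm y_b$ with all entries of modulus above $B$ replaced by zero. Define
\begin{equation}\label{eq:Gamma}
\Gamma_{b,j}=\prod_{i=1}^h\Bigl(\frac1d\sum_{r\in\mathcal R_i}\bm U_i(r-\xi_j)^*\,\bm X_{b,i}(r+\zeta_b)\Bigr).
\end{equation}
Over the choice of $\mathcal R_i$, the $i$-th factor has mean $\ip{\bm U_i}{S^{\zeta_b+\xi_j}\bm X_{b,i}}$ and variance at most $B^2\|\bm U_i\|^2/d$. By Eq.~(\ref{eq:fold}), $\Gamma_{b,j}$ tests about $g$ shifts at once. We first show that it is typically small, whatever the block is.

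\begin{lemma}\label{lem:back}
Let the offsets have any joint distribution with $\sigma,\theta_1,\dots,\theta_h$ under which $s=\zeta_b+\xi_j$ is uniform and independent of $(\sigma,\theta_1,\dots,\theta_h)$. Let the lists $\mathcal R_i$ be independent of all these variables. Then $\E|\Gamma_{b,j}|^2\lesssim1/W$.
\end{lemma}
\begin{proof}
Averaging over the lists bounds $\E|\Gamma_{b,j}|^2$ by $\E\prod_i\bigl(|\ip{\bm U_i}{S^s\bm X_{b,i}}|^2+B^2\|\bm U_i\|^2/d\bigr)$. Given $\sigma$ and $s$, the factors are independent and $\E\|\bm U_i\|^2\le1$. Thus,
\begin{equation}\label{eq:expand}
\E|\Gamma_{b,j}|^2\le\sum_{I\subseteq\{1,\dots,h\}}(B^2/d)^{h-|I|}\ \E\prod_{i\in I}|\ip{\bm U_i}{S^s\bm X_{b,i}}|^2.
\end{equation}
Fix $I$ of size $z\ge1$. The Gram matrix of the $p$ vectors $\bigotimes_{i\in I}S^{-s}\bm U_i$, $s\in\Z_p$, is circulant. Its operator norm is therefore at most $\sum_s\prod_{i\in I}|\ip{\bm U_i}{S^s\bm U_i}|$. Since $\bigotimes_{i\in I}\bm X_{b,i}$ has norm at most $B^z$, we obtain
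\[
\E_s\prod_{i\in I}|\ip{\bm U_i}{S^s\bm X_{b,i}}|^2\le B^{2z}\,\E_s\prod_{i\in I}|\ip{\bm U_i}{S^s\bm U_i}|.
\]
The right side no longer involves the block. Let $A(s)=\ip{\bm u}{S^s\bm u}$ and $H=\sum_{a\in\mathcal B}A(s+a\cdot\sigma)^2$. By Eq.~(\ref{eq:fold}) and orthonormality, $\E_{\theta_i}|\ip{\bm U_i}{S^s\bm U_i}|\le\sqrt H$. Hence, the expectation on the right of Eq.~(\ref{eq:expand}) is at most $B^{2z}\E H^{z/2}$.

We have $H\le H_1+H_2$, where $H_1$ counts the terms of $H$ with $|A|>1/d$ and $H_2$ sums the other terms. Apply Lemma~\ref{lem:gap}(a) to each. For $H_1$, Theorem~\ref{thm:split}(a) gives $\mu\le2^qgM/p\le1$. Since $H_1$ is an integer,
\[
\E H_1^{z/2}\le\E H_1^z\le(2^qgM/p)\bigl(1+(2\ell)^h\bigr)^h\lesssim1/W.
\]
For $H_2$, we have $\psi_{\max}=d^{-2}$. Also, $\|A\|^2=\sum_\nu|\hat{\bm u}(\nu)|^4\le1/L$, so $\mu\le2^qd^{-2}$. Therefore,
\[
\E H_2^{z/2}\le(\E H_2^z)^{1/2}\le\bigl(2^q+(2\ell)^h\bigr)^{z/2}d^{-z}\lesssim d^{-z}.
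\]
Each of the $2^h$ terms in Eq.~(\ref{eq:expand}), including the one with $z=0$, is thus $\lesssim B^{2h}d^{z-h}(1/W+d^{-z})\lesssim1/W$.
\end{proof}

We cannot afford to compute every $\Gamma_{b,j}$. Instead, we add them in signed groups by matrix multiplication, following the correlation search of \cite{Valiant,KKK,Alman}. We then read the indices of a dominant term from phases, as in sparse FFT algorithms \cite{HIKP}.

\begin{theorem}\label{thm:peak}
In $\lesssim NG/K_0$ operations, one can compute a list $\mathcal L_1$ of pairs $(b,s)$, $s\in\mathcal D$, that contains all peaks with probability at least $0.99$.
\end{theorem}
\begin{proof}
\emph{Procedure.} Let $V$ be an integer with $W\le V\lesssim W$, to be fixed below. In a trial, give each block $b$ and each $j\in[P]$ a uniform group label in $[V]$ and a uniform sign, all independently. Denote the signs by $\iota_b$ and $\iota'_j$. Compute the $V\times V$ matrix
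\[
Z(v,v')=\sum_{b\text{ in group }v}\ \sum_{j\text{ in group }v'}\iota_b\iota'_j\Gamma_{b,j}.
\]
With the same random choices, also compute the following variants of $Z$.
\begin{itemize}
\item For each binary digit of $b$ or of $j$, negate the terms in which this digit is $1$.
\item For each of the $q$ coordinates, add $1/\ell$ to this coordinate of $\theta_1$.
\end{itemize}
For each nonzero entry of $Z$, divide the variants by that entry. Round the ratios of the first kind to $\pm1$, and read them as the digits of $b$ and $j$. Round those of the second kind to $\ell$-th roots of unity $\chi(a_1/\ell),\dots,\chi(a_q/\ell)$ with $a\in[\ell]^q$. Report $(b,\zeta_b+\xi_j+a\cdot\sigma)$ if it is a valid pair.

\emph{Conditioning.} Fix a peak $(b_*,s_*)$ in the batch, and let $c_*=\ip{\bm u}{S^{s_*}\bm y_{b_*}}$. Let $\mathcal A=\{0,\dots,\lfloor\ell/2\rfloor\}^q$. Then $|\mathcal A|\ge2^{-q}g$, and $w\ge2^{-q}$ on $\mathcal A$. For $j\in[P]$ and $a\in\mathcal A$, let $E_{j,a}$ be the event $\zeta_{b_*}+\xi_j+a\cdot\sigma=s_*$. These events have probability $1/p$. They are pairwise independent because any two of the linear forms are linearly independent.

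Condition on one event $E_{j_*,a_*}$. This determines $\zeta_{b_*}$ from the other random choices and leaves their joint distribution unchanged. We claim that, with conditional probability at least $1/2$, the entry of $Z$ containing $\Gamma_{b_*,j_*}$ reports the peak.

\emph{The main term.} The $i$-th factor of $\Gamma_{b_*,j_*}$ has the ideal value $w(a_*)\chi(\theta_i\cdot a_*)c_*$, whose modulus is at least $2^{-q}\delta$. Let $\tau=1/(20(h+q))$. There are three errors.
\begin{itemize}
\item The first consists of the terms $a\ne a_*$ in Eq.~(\ref{eq:fold}). Each shift $s_*+(a-a_*)\cdot\sigma$ is uniform, and $\E_s\ip{\bm u}{S^s\bm y_{b_*}}^2=\sum_\nu|\hat{\bm u}(\nu)\hat{\bm y}_{b_*}(\nu)|^2\le1/L$. By orthonormality, this error has mean square at most $2^qg/L=2^q/d^2$.
\item The second comes from truncation. Put $\bm X=\Phi_{\theta_i}\bm y_{b_*}$. Apply Markov's inequality to $\|\bm U_i\|^2$, to $\|\bm X\|^2$, and to the nonnegative quantity in Lemma~\ref{lem:gap}(b). With probability at least $1-3\tau$, we get $\|\bm U_i\|^2\le1/\tau$ and $\|\bm X\|_4^4\le2\ell/\tau^2$. The error is then at most $\|\bm U_i\|\|\bm X\|_4^2/B\le\sqrt{2\ell}\,\tau^{-3/2}/B$.
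\item The third comes from sampling. Its mean square is at most $B^2/d\le B^{-2}$.
\end{itemize}
Thus, with probability at least $1-5\tau$, the total error is $O_h(\ell/B)$. For large $C_1$, this is at most $2^{-q}\delta/(16h\ell)$. The same argument applies to the $q$ factors with a modified $\theta_1$, which is still uniform on $\Theta$. With probability at least $3/4$, all $h+q$ factors have relative error at most $1/(16h\ell)$. In this case, the main term has relative error at most $1/(8\ell)$ in $Z$ and in every variant.

\emph{The other terms.} If $(b,j)\ne(b_*,j_*)$, then $\zeta_b+\xi_j$ remains uniform and independent of $(\sigma,\theta_1,\dots,\theta_h)$, so Lemma~\ref{lem:back} applies. This term falls in the same entry as the main term with probability $1/V$ if $b=b_*$ or $j=j_*$, and with probability $1/V^2$ otherwise. The products of signs are orthonormal. By Eq.~(\ref{eq:P}), the sum of the other terms in this entry has mean square
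\[
\lesssim\Bigl(\frac{PQ}{V^2}+\frac{P+Q}V\Bigr)\frac1W\lesssim\frac WV.
\]
The same holds in every variant, and the hidden factor does not depend on $V$. There are $\lesssim1$ variants, and $8\ell(2^q/\delta)^h\lesssim1$. By Markov's inequality, we can therefore fix $V\lesssim W$ so that, with probability at least $3/4$, all these sums have modulus at most $(2^{-q}\delta)^h/(8\ell)$.

\emph{Decoding.} With conditional probability at least $1/2$, the entry and all its variants now have relative error at most $1/(4\ell)$. Each ratio is then within $1/\ell$ of its ideal value. The ideal ratios are the signs and roots of unity that encode $b_*$, $j_*$, and $a_*$. Distinct $\ell$-th roots of unity are at least $4/\ell$ apart, so all roundings are correct. This proves the claim.

Let $D$ count the pairs $(j,a)$ for which $E_{j,a}$ holds and the entry containing $\Gamma_{b_*,j}$ reports the peak. With $\mu=P|\mathcal A|/p\ge1$, we have $\E D\ge\mu/2$ and $\E D^2\le\mu+\mu^2$. Hence, $\Pr[D>0]\ge(\E D)^2/\E D^2\ge1/8$. Running $\lceil8\ln(100Jp)\rceil$ trials on each batch finds all peaks with probability at least $0.99$.

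\emph{Cost.} Consider one variant in one trial. The vectors $\bm U_i$ cost $\lesssim K_0\le W^\omega$ by FFT. We need only $hd$ folded entries per block, and each is a sum of $g$ terms. Together they cost $\lesssim QG=W^\omega$.

Expanding Eq.~(\ref{eq:Gamma}) writes $Z$ as the product of a $V\times d^h$ matrix and a $d^h\times V$ matrix. Each row of the first, and each column of the second, is a signed sum over one group of tensor products of $h$ vectors of length $d$. Split each tensor product into two halves. For a group of size $z$, the sum becomes the product of a $d^{h/2}\times z$ matrix and a $z\times d^{h/2}$ matrix. Forming these and multiplying them in square pieces costs $\lesssim(1+z/\sqrt W)W^{\omega/2}$. By Eqs.~(\ref{eq:sizes}) and (\ref{eq:P}), the total over all groups is
\[
\lesssim W^{1+\omega/2}+(P+Q)W^{(\omega-1)/2}\lesssim W^\omega.
\]
The final product and the decoding also cost $\lesssim W^\omega=QG$. There are $\lesssim N/(K_0Q)$ batches, which gives the stated bound.
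\end{proof}

\subsection{Matching the filtered part}\label{ssec:hash}
At a position that is not a peak, Eq.~(\ref{eq:split}) shows that the correlation is nearly determined by the vectors $F_i\bm y_b$. At an occurrence, these vectors are almost free of noise. We can therefore use exact equality of sampled and randomly rounded entries, as in \cite{IM,OATM}.

For each pair $\alpha,\beta$ of multiples of $\gamma$ in $[-\Lambda,\Lambda]$, put $\bm v=\alpha\bar{\bm t}+\beta\bar{\bm1}$ and do the following.
\begin{itemize}
\item Draw $r_1,\dots,r_n\in\Z_p$ and $\rho\in[0,1)$ independently and uniformly.
\item Give each $s\in\mathcal D$ the key $\bigl(\lfloor(F_iS^{-s}\bm v)(r_j)/\lambda+\rho\rfloor\bigr)_{i,j}$.
\item Give each block the key obtained by rounding $(F_i\bm y_b)(r_j)$ in the same way. For $i\ge1$, compute this number exactly. For $i=0$, estimate it by averaging $p\phi_0(s')\bm y_b(r_j+s')$ over $\lceil L/\gamma^2\rceil$ independent uniform $s'\in\Z_p$, where $\phi_0$ denotes the taps of $F_0$.
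\item For each $b$, add to $\mathcal L_2$ one pair $(b,s)\notin\mathcal L_1$ such that $s$ has the same key as the block, if there is one.
\end{itemize}

\begin{theorem}\label{thm:hash}
This procedure costs $\lesssim NG/K_0$. Suppose that $\mathcal L_1$ contains all peaks, and let $(b,s_*)$ name a $\Lambda$-occurrence. With probability at least $0.97$, some $(b,s)\in\mathcal L_1\cup\mathcal L_2$ satisfies
\[
|\ip{\bar{\bm t}}{S^s\bm y_b-S^{s_*}\bm y_b}|\le3\delta.
\]
\end{theorem}
\begin{proof}
There are $\lesssim1$ pairs $\alpha,\beta$. Since $F_iS^{-s}\bm v=S^{-s}F_i\bm v$, the keys of all shifts can be computed by FFT and sorted at cost $\lesssim p$. The key of a block costs $O(n(RM+L/\gamma^2))\lesssim G$. For each $\alpha,\beta$, the lookups skip at most $|\mathcal L_1|$ pairs in total. This proves the cost bound.

If $(b,s_*)\in\mathcal L_1$, take $s=s_*$. Otherwise, round the gain and offset of the occurrence toward zero to multiples of $\gamma$, and consider the corresponding $\bm v$. Put $\bm f_s=\bm y_b-S^{-s}\bm v$, so that $\|\bm f_s\|_\infty\le3\Lambda$. By Theorem~\ref{thm:sub}(b), $\|S^{s_*}\bm f_{s_*}-\bar{\bm e}\|\le3\gamma$ for a $\Lambda$-white array $\bm e$. Theorem~\ref{thm:split}(b) and (c) give
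\begin{equation}\label{eq:true}
\|F_i\bm f_{s_*}\|\le4\gamma\quad\text{for all }i.
\end{equation}
Since $p\sum_s\phi_0(s)^2\le L$, each estimate for $i=0$ has root mean square error at most $\gamma$. Each of the following events thus fails with probability at most $0.01$.
\begin{itemize}
\item The block and $s_*$ have the same key. Two numbers at distance $z$ are rounded differently with probability at most $z/\lambda$. By Eq.~(\ref{eq:true}), the failure probability is at most $d^2n\cdot5\gamma/\lambda$.
\item All $n$ estimates for this block have error at most $\lambda$. The failure probability is at most $n\gamma/\lambda$.
\item For all $i$ and $s$, if $|F_i\bm f_s|>2\lambda$ on more than a $\lambda^2$ fraction of $\Z_p$, then this inequality holds at some $r_j$. The failure probability is at most $d^2p\exp(-n\lambda^2)$.
\end{itemize}
Assume all three. By the first, some pair $(b,s)$ is added. By the second, $|(F_i\bm f_s)(r_j)|\le2\lambda$ for all $i,j$. By the third and the Cauchy--Schwarz inequality,
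\[
\|F_i\bm f_s\|_1\le2\lambda+\lambda\|F_i\bm f_s\|\le5\Lambda\lambda.
\]
Moreover, $\|F_i\bm f_s\|^2\le\|\bm f_s\|_\infty\|F_i\bm f_s\|_1$. For $i=0$, this follows from $\|F_0\bm f_s\|^2=\ip{F_0\bm f_s}{\bm f_s}$. For $i\ge1$, it follows from $\|F_i\bm f_s\|_\infty\le\|\bm f_s\|_\infty$. Hence, $\|F_i\bm f_s\|\le4\Lambda\sqrt\lambda$.

Neither $(b,s)$ nor $(b,s_*)$ is a peak, and $S^s\bm y_b-S^{s_*}\bm y_b=S^s\bm f_s-S^{s_*}\bm f_{s_*}$. By Eqs.~(\ref{eq:split}) and (\ref{eq:true}),
\[
|\ip{\bar{\bm t}}{S^s\bm y_b-S^{s_*}\bm y_b}|\le2\delta+\sum_{i=0}^R\bigl(\|F_i\bm f_s\|+\|F_i\bm f_{s_*}\|\bigr)\le2\delta+8d^2\Lambda\sqrt\lambda=3\delta.\qedhere
\]
\end{proof}

\subsection{Best matching position}\label{ssec:main}
We can now prove the main result. Its only randomness is that of the algorithm.

\begin{theorem}\label{thm:main}
For every $\eta>0$, there are constants $h$ and $C$ such that the following holds for all $\bm x$ and $\bm t$ with entries in $[-1,1]$, all $\Lambda\ge1$, and all $\varepsilon\in(0,1)$. Algorithm~\ref{alg} uses
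\[
O\bigl(T(N,K)\,K^\eta\,(\Lambda\log N/\varepsilon)^C\bigr)
\]
operations. With probability at least $1-N^{-2}$, for every $\Lambda$-occurrence $m$, its output contains a position $k$ with
\[
|c(k)-c(m)|\le\varepsilon\qquad\text{and}\qquad|k_j-m_j|\le\varepsilon K_j\quad(j=1,2).
\]
\end{theorem}
\begin{proof}
By Eq.~(\ref{eq:budget}) and Theorems~\ref{thm:split}--\ref{thm:hash}, the cost is $\lesssim T(N,K)$. Choose $h$ so large that the hidden power of $K_0$ is at most $K^\eta$.

If Step 1 returns all positions, take $k=m$. Otherwise, fix $m$. In one repetition, the conclusions of Theorems~\ref{thm:sub}, \ref{thm:peak}, and \ref{thm:hash} all hold with probability at least $0.95$. They give a listed position $k$ in the same tile as $m$, so $|k_j-m_j|\le\Delta_j-1\le\varepsilon K_j$. Since $p\le2n_0\kappa$, they also give
\[
|c(k)-c(m)|\le2(3\delta+2\gamma)+\varepsilon/2\le\varepsilon.
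\]
All repetitions fail with probability at most $20^{-\log_2N}\le N^{-3}$. A union bound over $m$ finishes the proof.
\end{proof}

Because $k$ is close to $m$, the two windows also have nearly the same mean and energy. This lets us handle the other measures. Define
\[
\mathrm{SSD}(k)=\frac1K\sum_i\bigl(\bm x^k(i)-\bm t(i)\bigr)^2,\qquad
\mathrm{NCC}_\varepsilon(k)=\frac{c(k)-\mathrm{mean}(\bm x^k)\,\mathrm{mean}(\bm t)}{\sqrt{\max\{\mathrm{var}(\bm x^k),\varepsilon\}\max\{\mathrm{var}(\bm t),\varepsilon\}}}.
\]
The latter is the usual NCC whenever both variances are at least $\varepsilon$.

\begin{theorem}\label{thm:sim}
Let $Sim$ be $c$, $-\mathrm{SSD}$, or $\mathrm{NCC}_\varepsilon$. In the setting of Theorem~\ref{thm:main}, and at the same cost with a larger $C$, one can find a position $\hat m$ such that, with probability at least $1-1/N$,
\[
Sim(\hat m)\ge Sim(m)-\varepsilon\quad\text{for every $\Lambda$-occurrence }m.
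\]
\end{theorem}
\begin{proof}
Each measure is a function of five averages: $c(k)$, and the means and mean squares of $\bm x^k$ and $\bm t$. On $[-1,1]^5$, this function has Lipschitz constant $O(\varepsilon^{-2})$. Apply Theorem~\ref{thm:main} with an accuracy $\varepsilon'$ equal to a small constant times $\varepsilon^3$. The window at an occurrence and the window at its listed position share all but a $2\varepsilon'$ fraction of their entries. Thus, all five averages differ by $O(\varepsilon')$. For each listed position, estimate the averages within $\varepsilon'$ from $O(\log N/\varepsilon'^2)$ random entries, and return the position with the best estimated score. The loss is $O(\varepsilon'/\varepsilon^2)\le\varepsilon$.
\end{proof}

\subsection{Practical applications}\label{ssec:app}
In registration and delay estimation, both inputs are noisy observations of an unknown scene $\bm f$. If $\bm f$ is arbitrary, several windows may be almost equal, and the true position $m$ need not be identifiable. We therefore measure the error between the clean windows:
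\[
\mathrm{dist}(k)=\frac1K\sum_i\bigl(\bm f^k(i)-\bm f^m(i)\bigr)^2.
\]

\begin{theorem}\label{thm:noise}
Fix $\eta>0$. Let $\varsigma\ge1$ and $\varepsilon\in(0,1)$ be given, and let $K\ge C_0\varsigma^4\varepsilon^{-2}\log N$ for a large absolute constant $C_0$. Let $\bm f$ and $m$ be arbitrary and unknown. Suppose that $\bm x$ and $\bm t$ are obtained from $\bm f$ and $\bm f^m$, respectively, in one of the following ways.

\emph{(a)} The entries of $\bm f$ lie in $[-1,1]$. Independent centered Gaussian noise is added to every entry, with variance $\varsigma_1^2$ in $\bm x$ and $\varsigma_2^2$ in $\bm t$, where $0\le\varsigma_1,\varsigma_2\le\varsigma$.

\emph{(b)} The entries of $\bm f$ are $\pm1$. Every entry is flipped independently, with probability $(1-\rho_1)/2$ in $\bm x$ and $(1-\rho_2)/2$ in $\bm t$, where $1/\varsigma\le\rho_1,\rho_2\le1$.

Then $T(N,K)K^\eta(2\varsigma\log N/\varepsilon)^{O_\eta(1)}$ operations suffice to find $\hat m$ with $\mathrm{dist}(\hat m)\le\varepsilon$, with probability $1-O(1/N)$. In particular, this gives $\hat m=m$ if $\mathrm{dist}(k)>\varepsilon$ for all $k\ne m$.
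\end{theorem}
\begin{proof}
An array of $K$ independent centered sub-Gaussian entries with parameter $z\ge1$ is $O(z\sqrt{\log N})$-white with probability $1-O(1/N)$. To see this, apply the sub-Gaussian tail bound to each of the at most $K^2$ rectangles and each $\theta\in[0,1)^2$ on a grid of mesh $K^{-3}$. Moving any $\theta$ to the grid changes a sum by $O(\max_i|\bm e(i)|)=O(z\sqrt{\log N})$. Each estimate below also holds with probability $1-O(1/N)$.

(a) By Bernstein's inequality, $|\mathrm{SSD}(k)-\mathrm{dist}(k)-\varsigma_1^2-\varsigma_2^2|\le\varepsilon/4$ for all $k$. Divide both inputs by a number $z=\Theta(\varsigma\sqrt{\log N})$ that bounds all their entries. Then $m$ is an $O(\sqrt{\log N})$-occurrence with $\alpha=1$ and $\beta=0$. Apply Theorem~\ref{thm:sim} to SSD with accuracy $\varepsilon/(2z^2)$.

(b) The entries of $\bm x^m-(\rho_1/\rho_2)\bm t$ are independent, centered, and bounded by $2\varsigma$. Thus, $m$ is an $O(\varsigma\sqrt{\log N})$-occurrence. By Hoeffding's inequality, $|c(k)-\rho_1\rho_2(1-\mathrm{dist}(k)/2)|\le\varepsilon/(8\varsigma^2)$ for all $k$. Apply Theorem~\ref{thm:sim} to CC with accuracy $\varepsilon/(4\varsigma^2)$.
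\end{proof}

For synchronization with a random spreading code, as studied in \cite{GPS,HLP}, more is true. A uniformly random $\bm x\in\{1,-1\}^N$ is itself $O(\sqrt{\log N})$-white with probability $1-O(1/N)$. Every position is then an occurrence, with $\alpha=\beta=0$. Hence, Theorem~\ref{thm:sim} approximates Eq.~(\ref{eq:TM}) for every template with entries in $[-1,1]$, including one corrupted by an adversary who knows $\bm x$.

\section{Comparison of Computation Costs}\label{sec:cost}
Table~\ref{table:cost} lists the exponent of $N$ in each bound at constant accuracy and noise level. The second row substitutes the closest-pair exponent $2\omega/3=3/2$ of \cite{KKK} into the reduction of \cite{AHIK}, which gives $N/K^{2/5}$. The last row is the $\Omega(\sqrt N+N/K)$ lower bound on the number of entries read, which holds for $N\ge2K$ even without noise \cite[Theorem 1.6]{JK}. The column $K=N^{1/2}$ is near the shortest template allowed in \cite{HLP}, where the exponent is $1$.

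\begin{table}[ht]
\centering
\caption{Exponents of $N$, rounded and with $\eta$ omitted.}\label{table:cost}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Method & Signal & $K=N^{1/4}$ & $K=N^{1/2}$ & $K=N^{3/5}$ & $K=N/2$\\
\hline
\cite{AHIK} & random & 0.910 & 0.821 & 0.785 & 0.641\\
\cite{AHIK} with \cite{KKK}, $\omega=9/4$ & random & 0.900 & 0.800 & 0.760 & 0.600\\
Proposed, $\omega=3$ & arbitrary & 0.875 & 0.750 & 0.700 & 0.667\\
Proposed, $\omega=9/4$ & arbitrary & 0.828 & 0.656 & 0.600 & 0.600\\
\hline
Lower bound & arbitrary & 0.750 & 0.500 & 0.500 & 0.500\\
\hline
\end{tabular}
\end{table}

These comparisons are asymptotic. The constant $C$ in Theorem~\ref{thm:main} is large and grows as $\eta$ decreases. We have not run simulations, and we make no claim about speed at practical sizes.

\section{Conclusions and Future Work}\label{sec:conclu}
Under white noise of any constant strength, approximate template matching in an arbitrary bounded signal takes sublinear time for $K=N^{\Omega(1)}$, with an exponent that does not depend on the noise. The sidelobes that obstruct folding supply the filters that make hashing possible. It remains open whether the cost can be reduced to $\sqrt N+N/K$. It also remains open whether an exponent below one and independent of $\varepsilon$ is possible when both the signal and the residual are adversarial.

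\end{document}
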